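# Polyhedral Approximation with Exact Proximal Maps: A Deterministic Fully Polynomial Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal average replaces a sum of simple functions by a surrogate with an exactly computable proximal map, but only for one stepsize, and its error bound grows with that stepsize. We construct a surrogate that has neither restriction and needs no sum structure. Let $f$ be an $M$-Lipschitz convex function on $\mathbb R^d$ that a deterministic oracle evaluates to any requested precision. On a ball of radius $R$, $f$ is within $\epsilon$ of one fixed piecewise affine convex function with short rational coefficients, whose values, subgradients and proximal maps can be computed *exactly* for all rational inputs and stepsizes. The algorithm is deterministic and remembers nothing between calls. Its running time is polynomial in $d$, $MR/\epsilon$ and the input length. The main step is a deterministic substitute for convolution, which turns a strongly convex function with Lipschitz gradient into a nearby $C^3$ convex function. We also show that linear sampling rules need exponentially many function values for that step.

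## 1 Introduction

Convex optimization has an exact part and an approximate part. Rational polyhedral functions with good oracles belong to the first: their minimizers and proximal maps are rational and can be found in polynomial time. A general convex function is known only to finitely many digits, and so is everything computed from it [1]. It is natural to ask whether a small change of the function can move it into the first class.

Yu [2] took a step of this kind for a convex combination $\bar f=\sum_k\alpha_kf_k$ of simple Lipschitz functions. The average of their proximal maps with stepsize $\mu$ is exactly the proximal map of one convex function, the proximal average [3], and this function is within $O(\mu)$ of $\bar f$. Accuracy $\epsilon$ thus calls for a stepsize of order $\epsilon$. Yu observed that the accelerated proximal gradient method (APG) [4] would keep its $O(1/\sqrt\epsilon)$ rate if the surrogate's proximal map were available for other stepsizes, and asked in what sense an approximation can be optimal.

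We show that, at polynomial cost per call, accuracy on a bounded region need not be tied to the stepsize at all. The surrogate can even be polyhedral, and it can be built from approximate values of an arbitrary Lipschitz convex function. In geometric terms, every convex body that lies between concentric balls of radii $1$ and $R$ and has a weak membership oracle is within a factor $1+\epsilon$ of a fixed rational polytope with an exact separation oracle. That oracle runs in time polynomial in $d$, $R/\epsilon$ and the input length.

The existence of approximating polytopes is classical [5]. The difficulty is that they need exponentially many facets, already for the Euclidean ball. Each call can inspect only a tiny part of the function, yet the answers to all possible calls must fit together into one convex object. We first build smooth approximations that obey a weak, basis-dependent form of convexity. We then average them over many scales, choosing each basis to counter the nonconvexity accumulated so far.

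Section 2 sets up the problem and the algorithm. Section 3 develops two tools, and Section 4 states the main theorems. Section 5 covers related work and a lower bound, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Problem Formulation

Our motivating problem is
$$\min_{x\in\mathbb R^d}\ \ell(x)+f(x),\tag{1}$$
where $\ell$ is convex and $\nabla\ell$ is $L_0$-Lipschitz. We make two assumptions on $f$.

**Assumption 1.** *The function $f:\mathbb R^d\to\mathbb R$ is convex and $M$-Lipschitz in the Euclidean norm.*

**Assumption 2.** *The function $f$ has a* weak oracle: *a deterministic routine that, given a rational $x$ and an integer $b\ge1$, returns a rational number within $2^{-b}$ of $f(x)$.*

**Example 1** (Structured sparsity). *The overlapping group lasso and the graph-guided fused lasso of [2], with rational weights, satisfy both assumptions. So does any sum of the two.*

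**Example 2** (Convex bodies). *Let a convex body $\mathcal K$ contain the unit ball. Its gauge $f(x)=\inf\{t>0:x\in t\mathcal K\}$ is 1-Lipschitz. Bisection turns a deterministic weak membership oracle for $\mathcal K$, in the sense of [1], into a weak oracle for $f$.*

Write $\mathsf q=\frac12\|\cdot\|^2$ and
$$\mathsf M_f^\mu(x)=\min_y\ f(y)+\tfrac1{2\mu}\|x-y\|^2,$$
and let $\mathsf P_f^\mu(x)$ be the minimizer. We seek a polyhedral $h$ near $f$ for which $\mathsf P_h^\mu$ is exactly computable. It may depend on the oracle and the accuracy, but not on $\mu$ or on the points where it is later queried.

All numerical parameters are rational, and "poly" denotes a universal polynomial. Running times and coefficient lengths may also depend polynomially on the input length. This length includes the parameters, the query point when there is one, the precision $b$, and bounds on the given function and its slope at the origin. Matrices and higher derivatives $D^j$ carry the Frobenius norm. For $0<a\le1$, let $\mathcal C_a$ be the class of $a$-strongly convex functions with 1-Lipschitz gradient.

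The construction has three stages. A Moreau envelope and a small quadratic term bring $f$, after scaling, into some $\mathcal C_a$. Algorithm 1 then produces a convex function with a Lipschitz *Hessian*. Finally, its Taylor polynomials are made piecewise affine and glued together.

> **Algorithm 1:** Deterministic smoothing of $\varphi\in\mathcal C_a$ at a point $x$.
>
> 1. Set $S_0=0$, a symmetric $d\times d$ matrix.
> 2. For $j=1,\dots,J$:
>    - $\psi_j=\sum_G\omega_G(S_{j-1})\,u_{G,j}(x)$,
>    - $S_j=S_{j-1}+\sum_G\omega_G(S_{j-1})\,D^2u_{G,j}(x)$.
> 3. Return $\psi(x)=\frac a2\mathsf q(x)+\frac1J\sum_j\psi_j$.

Here $G$ ranges over a discrete set of symmetric matrices, and the weights $\omega_G(S)$ select a few of them near $S$. The function $u_{G,j}$ approximates $\varphi-\frac a2\mathsf q$ at a scale $r_j$ and is adapted to the negative part of $G$. The scales decrease geometrically. The next section supplies these ingredients.

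## 3 Technical Tools

We use the following result repeatedly: a finite convex function with a weak oracle can be minimized over a given ball, to accuracy $2^{-b}$, in deterministic polynomial time [1, Theorem 4.3.13].

The first tool combines two standard devices, diagonally shifted grids (see, e.g., [6]) and Whitney's blending of Taylor polynomials [7]. Let
$$Z_n=\bigcup_{i=0}^n\Big(\mathbb Z^n+\tfrac i{n+1}\mathbf 1\Big).$$

**Proposition 1** (Proof in Appendix A).

i). *Every $x\in\mathbb R^n$ satisfies $\|x-p\|_\infty\le\frac12-\frac1{2n+2}$ for some $p\in Z_n$, and $\|x-p\|_\infty<\frac12$ for at most $n+1$ points $p\in Z_n$.*

ii). *There are $C^5$ functions $\omega_p\ge0$, $p\in Z_n$, that sum to one. The closed support of $\omega_p$ lies in $\{x:\|x-p\|_\infty<\frac12\}$, and its derivatives up to order five are bounded by $\mathrm{poly}(n)$.*

iii). *Let $g:\mathbb R^n\to\mathbb R$, $n\le d$, have a 1-Lipschitz gradient and a weak oracle, and let $0<\rho\le1$. There is $\tilde g\in C^5$ such that, for an integer $B=\mathrm{poly}(d)$,*
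$$|\tilde g-g|\le B\rho^2,\qquad\|\nabla\tilde g-\nabla g\|\le B\rho,\qquad\|D^j\tilde g\|\le B\rho^{2-j}\quad(2\le j\le5).$$

*The functions $\omega_p$ and $\tilde g$, and their derivatives up to order five, can be evaluated exactly at rational points in polynomial time.*

The function $\tilde g$ is cheap and smooth, but its Hessian may have large negative eigenvalues even when $g$ is convex. Decreasing $\rho$ does not improve the bound. The second tool recovers a part of convexity.

**Proposition 2** (Proof in Appendix B). *There are integers $\Gamma=\mathrm{poly}(d,1/a)$ and $\Lambda=2^{\mathrm{poly}(d,1/a)}$ with the following property. For every $\varphi\in\mathcal C_a$ with a weak oracle and every $0<r\le1$, there is $u\in C^5(\mathbb R^d)$ such that, everywhere,*

i). *$|u-\varphi|\le r^2$ and $\|\nabla u-\nabla\varphi\|\le r$;*

ii). *$\|D^2u\|\le\Gamma$, and $\|D^ju\|\le\Lambda r^{2-j}$ for $2\le j\le5$;*

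iii). *$\sum_{i=1}^l\partial_i^2u\ge0$ for $l=1,\dots,d$.*

*Moreover, $u$, $\nabla u$ and $D^2u$ can be evaluated exactly at rational points in deterministic time $\mathrm{poly}(d,1/a)$.*

The idea is to round the slope of $\varphi$ in the first coordinate. This cuts space into slabs, each carrying a convex function of one variable fewer. A direct recursion would have to follow both neighbors near every interface, and could branch $2^d$ times.

However, rounding concentrates the curvature of the first coordinate at the interfaces. There it is large enough to pay, in the sums of iii), for all the errors of Proposition 1. We therefore use the cheap approximation at the interfaces and recurse only inside a slab. The recursion never branches.

## 4 Theoretical Justification

Summation by parts in iii) gives $\langle W,D^2u\rangle\ge0$ for every diagonal $W$ with nonincreasing, nonnegative entries. By choosing coordinates we can thus satisfy any *one* of the linear inequalities that define the positive semidefinite cone. Blackwell's approachability argument [8] turns this ability into an average that nearly satisfies all of them.

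Algorithm 1 runs that argument at every point of space. Each round works on a much finer scale than the last, a device familiar from Nash's embedding construction [9]. The spatial variation of the earlier choices then has little effect on the Hessian.

**Theorem 1** (Proof in Appendix C). *Let $\varphi\in\mathcal C_a$ have a weak oracle, and let $0<\eta\le1$. There is $\psi\in C^3(\mathbb R^d)$ such that, everywhere,*
$$|\psi-\varphi|\le\eta,\qquad\tfrac a4I\preceq D^2\psi\preceq\mathrm{poly}(d,1/a)\,I,\qquad\|D^3\psi\|\le2^{\mathrm{poly}(d,1/a)}/\eta.$$
*The function $\psi$ has a weak oracle that runs in time $\mathrm{poly}(d,1/a)$.*

The third derivative is large, but only its logarithm affects the cost of the last stage. This leads to our main result.

**Theorem 2** (Proof in Appendix D). *Under Assumptions 1 and 2, let $R>0$ and $0<\epsilon\le MR$. There is a convex function $h:\mathbb R^d\to\mathbb R$ such that:*

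i). *$h\ge f-\epsilon$ on $\mathbb R^d$, and $h(x)\le f(x)$ whenever $\|x\|\le R$.*

ii). *On each ball $\{\|x\|\le t\}$, $h$ has finitely many affine pieces. Their coefficients are rational, of bit length $\mathrm{poly}(d,MR/\epsilon,\log(2+t))$.*

iii). *Given rational $x$ and $\mu>0$, a deterministic algorithm computes $h(x)$, a subgradient of $h$ at $x$, and $\mathsf P_h^\mu(x)$ exactly, in time $\mathrm{poly}(d,MR/\epsilon)$. It uses no preprocessing and stores nothing between calls.*

The stepsize affects the running time only through its bit length. We may therefore use the stepsize that suits the loss.

**Corollary 1.** *Run APG from $x_0$ on $\ell+h$ with stepsize $1/L_0$. For any $x$ with $\|x\|\le R$, after at least $\max\{1,\sqrt{2L_0/\epsilon}\,\|x_0-x\|\}$ steps the iterate $\tilde x$ satisfies $\ell(\tilde x)+f(\tilde x)\le\ell(x)+f(x)+2\epsilon$.*

*Proof.* After $t$ steps, $\ell+h$ exceeds its value at $x$ by at most $2L_0\|x_0-x\|^2/(t+1)^2$ [4]. Now use $f(\tilde x)\le h(\tilde x)+\epsilon$ and $h(x)\le f(x)$. ∎

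**Corollary 2.** *Let a convex body $\mathcal K$ lie between the balls of radii $1$ and $R$ about the origin and have a deterministic weak membership oracle. For $0<\epsilon\le1$ there is a rational polytope $Q$ with*
$$\mathcal K\subseteq Q\subseteq(1+\epsilon)\mathcal K.$$
*It is defined by inequalities of bit length $\mathrm{poly}(d,R/\epsilon)$, and it has an exact separation oracle running in deterministic time $\mathrm{poly}(d,R/\epsilon)$.*

*Proof.* Apply Theorem 2 to the gauge of $\mathcal K$ and let $Q=\{h\le1\}$. The inclusions follow from i). Hence $Q$ is bounded, and ii) makes it a polytope with short inequalities. A subgradient of $h$ separates any point with $h>1$ from $Q$. ∎

## 5 Discussions

The closest result we know is the transfer theorem of Kerger, Molinaro, Jiang and Basu [10]. They correct inexact first-order answers online so that the answers agree with some nearby convex function. Their procedure stores its history, and the function depends on the sequence of queries. Ours is fixed in advance, at the price of many more oracle calls of higher precision. In that respect it resembles the local filters of Saks and Seshadhri [11] for monotone functions.

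Other exact surrogates require special structure or exponential size. Moreau's averaging rule and its extensions [12] combine given proximal maps, and a broad class of closed formulas for the proximal map of a sum is ruled out in [13]. General approximating polytopes and membership data structures [5, 14] have size exponential in $d$. Compact linear programs approximate second-order cones [15], but not all spectrahedra [16]. To our knowledge, no earlier construction has the properties in Theorem 2 or Corollary 2.

The usual way to smooth a convex function is convolution, evaluated by random sampling [17]. Deterministic integration of convex functions needs exponentially many values [18]. The next result shows that replacing convolution by splines, or by any other linear rule on fixed sample points, does not help.

**Proposition 3** (Proof in Appendix E). *Let $\chi_p\in C^2(\mathbb R^d)$ be indexed by a set of points $p\in\mathbb R^d$. Suppose every point has a neighborhood on which all but at most $N$ of the $\chi_p$ vanish. Put $\mathcal L\varphi=\sum_p\varphi(p)\chi_p$. If $\mathcal L\varphi$ is convex and $\mathcal L\varphi-\varphi$ is bounded for every $\varphi\in\mathcal C_{1/2}$, then $N\ge e^{d/256}/162$.*

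Our results have clear limits. The polynomials have high degree, the oracle must supply $\mathrm{poly}(d,MR/\epsilon)$ digits, and the two-sided error bound holds only on a ball. The iteration count of Corollary 1 is also achieved by APG with sufficiently accurate inexact proximal steps [19]. We do not claim a faster solver for (1). What is new is that one exact polyhedral problem can stand in for the original.

## 6 Conclusions

Every Lipschitz convex function with a weak oracle has, on a given ball, a polyhedral approximation whose proximal maps are exactly computable for all rational stepsizes. The cost is polynomial in the dimension and the inverse relative accuracy, and neither randomness nor memory is needed. We leave open whether the dependence on $MR/\epsilon$ can be made polylogarithmic.

## A Proof of Proposition 1

One convention applies to all the appendices. Whenever we choose a rational approximation, a fixed deterministic routine computes it from its label alone (grid point, scale, slopes, basis). It never depends on the query point that caused the computation. Every function constructed below is therefore well defined.

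*Proof.* i) Each of the $n+1$ grids in $Z_n$ gives a tiling by unit cubes centered at its points. This proves the second claim. For a fixed coordinate $x_k$, at most one index $i$ satisfies
$$\operatorname{dist}\Big(x_k,\ \mathbb Z+\tfrac12+\tfrac i{n+1}\Big)<\tfrac1{2n+2}.$$
There are $n$ coordinates and $n+1$ indices, so some index satisfies this for no coordinate. Its grid supplies the required point.

ii) Take a rational piecewise polynomial $C^5$ function $\beta:\mathbb R\to[0,1]$ of bounded degree, equal to one for $|t|\le\frac12-\frac1{2n+2}$ and zero for $|t|\ge\frac12-\frac1{4n+4}$. Its $j$th derivative can be taken to be $O((n+1)^j)$. Set
$$\beta_p(x)=\prod_k\beta(x_k-p_k),\qquad\omega_p=\beta_p\Big/\sum_{p'}\beta_{p'}.$$
By i), the denominator is at least one and locally has at most $n+1$ terms. The bounds follow from the product and quotient rules.

iii) Finite differences give a rational affine function $A_p$ whose value and gradient at $\rho p$ are within $\rho^2$ and $\rho$ of those of $g$. Define
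$$\tilde g(x)=\sum_p\omega_p(x/\rho)A_p(x).$$
Fix $x$ and let $T$ be the tangent affine function of $g$ at $x$. Each contributing $p$ has $\|x-\rho p\|\le\rho\sqrt n$. Hence $|(A_p-T)(x)|=O(d\rho^2)$ and $\|\nabla(A_p-T)\|=O(d\rho)$. Leibniz's rule, applied to $\tilde g-T=\sum_p\omega_p(\cdot/\rho)(A_p-T)$, gives
$$\|D^j(\tilde g-T)(x)\|\le B\rho^{2-j}\qquad(0\le j\le5).$$
These are the stated bounds. The contributing points are found by rounding in each grid, and all the formulas are rational. ∎

## B Proof of Proposition 2

*Proof.* We prove the statement on $\mathbb R^n$ for $n=0,\dots,d$ by induction, with constants $\Gamma_n$ and $\Lambda_n\ge1$. For $n=0$, $\varphi$ is a number, and $u$ is a rational within $r^2$ of it.

Let $n\ge1$ and write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$. We first construct $u$ at unit scale and rescale afterwards. The letter $C$ denotes absolute constants.

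**Slices.** For $s\in\mathbb R$ let
$$v_s(y)=\min_t\ \varphi(t,y)-st,\qquad\varphi_s(t,y)=st+v_s(y),$$
and let $t_s(y)$ be the minimizer. The function $v_s-a\mathsf q$ is a partial minimum of a jointly convex function, and $\mathsf q-v_s$ is a supremum of convex functions. Hence $v_s\in\mathcal C_a$.

We have $\nabla v_s(y)=\nabla_y\varphi(t_s(y),y)$ and $\partial_sv_s=-t_s$. Since $s\mapsto t_s(y)$ inverts $\partial_t\varphi(\cdot,y)$, its difference quotients lie in $[1,1/a]$. The functions $\varphi_s$ and $\varphi$ share their value and gradient at $(t_s(y),y)$, and $\nabla\varphi_s$ does not depend on $t$. Therefore
$$|\varphi_s-\varphi|\le\tfrac12|t-t_s(y)|^2,\qquad\|\nabla\varphi_s-\nabla\varphi\|\le|t-t_s(y)|.\tag{2}$$

From now on $s$ is an integer. The functions $\varphi_s$ and $\varphi_{s+1}$ cross at $t=c_s(y)$, where $c_s=v_s-v_{s+1}=\int_s^{s+1}t_\sigma\,d\sigma$. Thus
$$t_s\le c_s\le t_{s+1},\qquad c_s-c_{s-1}\ge1,\qquad\|\nabla c_s\|\le1/a.\tag{3}$$

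**Two approximations of each slice.** Put
$$w=\frac1{C_0dB},\qquad\rho=\frac{aw}B,$$
where $C_0\ge8$ is an absolute integer fixed below. Let $\tilde v_s$ be the approximation of $v_s$ from Proposition 1 at scale $\rho$. Let $\hat v_s$ be the one from the induction hypothesis with $r=\rho$. Their difference $e_s=\hat v_s-\tilde v_s$ satisfies
$$|e_s|\le2B\rho^2,\qquad\|\nabla e_s\|\le2B\rho.\tag{4}$$

Set $\tilde c_s=\tilde v_s-\tilde v_{s+1}$ and $z_s(t,y)=t-\tilde c_s(y)$. By (3),
$$|\tilde c_s-c_s|\le\tfrac14,\qquad\tilde c_s-\tilde c_{s-1}\ge\tfrac12,\qquad\|\nabla z_s\|\le3/a,\qquad\|D^2z_s\|\le2B.\tag{5}$$
The slabs $\Omega_s=\{\tilde c_{s-1}(y)\le t\le\tilde c_s(y)\}$ cover $\mathbb R^n$ and have disjoint interiors.

**Gluing.** We join adjacent slabs by a smoothed maximum, as in [20]. Let $\kappa(\zeta)=\frac{315}{256}(1-\zeta^2)_+^4$, which has integral one. Define $\theta\in C^5$ by $\theta''=\kappa$ and $\theta=0$ on $(-\infty,-1]$. Since $\kappa$ is even and increases on $[-1,0]$,
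$$\theta(\zeta)-\theta(-\zeta)=\zeta\quad(\zeta\in\mathbb R),\qquad0\le\theta'(\zeta)\le\kappa(\zeta)\quad(\zeta\le0).\tag{6}$$
Fix a rational piecewise polynomial $C^5$ function $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,-\frac12]$ and zero on $[-\frac14,\infty)$. As $\kappa$ is bounded away from zero on $[-\frac12,0]$,
$$|1-\chi(\zeta)|+|\chi'(\zeta)|+|\chi''(\zeta)|\le C\kappa(\zeta)\qquad(\zeta\le0).\tag{7}$$

On $\Omega_s$ define
$$u=st+\tilde v_s+w\,\theta\Big(\frac{z_s}w\Big)+w\,\theta\Big(\frac{-z_{s-1}}w\Big)+\chi\Big(\frac{z_s}w\Big)\chi\Big(\frac{-z_{s-1}}w\Big)e_s.\tag{8}$$
Near the interface $z_s=0$, the formulas for $\Omega_s$ and $\Omega_{s+1}$ both reduce to $st+\tilde v_s+w\theta(z_s/w)$, by (6). Hence $u\in C^5$.

**The Hessian.** On $\Omega_s$ both $z_s$ and $-z_{s-1}$ are nonpositive. By (5), at most one of them exceeds $-w$. Call the larger one $z$ and put $\zeta=z/w\le0$. Locally,
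$$u=st+\tilde v_s+w\theta(\zeta)+\chi(\zeta)e_s.$$
Differentiating twice gives
$$D^2u=\chi(\zeta)D^2\hat v_s+\frac{\kappa(\zeta)}w\nabla z\nabla z^\top+E,\tag{9}$$
where
$$E=(1-\chi)D^2\tilde v_s+\theta'D^2z+e_s\Big(\frac{\chi''}{w^2}\nabla z\nabla z^\top+\frac{\chi'}wD^2z\Big)+\frac{\chi'}w\big(\nabla z\nabla e_s^\top+\nabla e_s\nabla z^\top\big).$$
By (4)–(7) and the choice of $\rho$,
$$\|E\|\le C\kappa(\zeta)\Big(B+\frac{B\rho^2}{a^2w^2}+\frac{B^2\rho^2}w+\frac{B\rho}{aw}\Big)\le C_1B\kappa(\zeta),$$
where $C_1$ does not depend on $C_0$. Choose $C_0\ge C_1$.

Now sum the first $l\ge1$ diagonal entries of (9).

- The first term contributes a nonnegative amount by induction, because $\hat v_s$ does not depend on $t$.
- The second contributes at least $\kappa(\zeta)/w=C_0dB\kappa(\zeta)$, because $|\partial_tz|=1$.
- The third contributes at least $-C_1dB\kappa(\zeta)$.

This proves iii). Equation (9) also allows $\Gamma_n=\Gamma_{n-1}+C/(a^2w)$, so $\Gamma_d=\mathrm{poly}(d,1/a)$.

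The function $\hat v_s$ enters (8) linearly. The derivatives of $z_s/w$ of orders one to five are bounded by $\mathrm{poly}(d,1/a)$. Together with (4), this gives $\|D^ju\|\le\mathrm{poly}(d,1/a)\,\Lambda_{n-1}$ for $2\le j\le5$.

**Accuracy and rescaling.** On $\Omega_s$, (3) and (5) give $|t-t_s|\le2/a$. Formula (8) gives $|u-\varphi_s|\le C$ and $\|\nabla u-\nabla\varphi_s\|\le C/a$. By (2), there is an absolute integer $C_2$ with
$$|u-\varphi|\le(C_2/a)^2,\qquad\|\nabla u-\nabla\varphi\|\le C_2/a.$$
Let $\sigma=ar/C_2$. Apply the construction to $\sigma^{-2}\varphi(\sigma\,\cdot)\in\mathcal C_a$, and replace the result $u$ by $\sigma^2u(\cdot/\sigma)$. This yields i) and preserves iii) and the Hessian bound. It also yields ii) with $\Lambda_n=\mathrm{poly}(d,1/a)\,\Lambda_{n-1}$.

**Cost.** At unit scale, $x\in\Omega_s$ implies $|\partial_t\varphi(x)-s|\le5/4$. An estimate of this derivative leaves $O(1)$ candidates for $s$, and exact evaluation of the corresponding $\tilde c_s$ decides among them. Formula (8) then needs three cheap approximations and *one* recursive evaluation, each with two derivatives. Only $d$ levels are visited.

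At depth $k$, the function to be approximated is a rescaling of
$$y\mapsto\min_{\mathbf t\in\mathbb R^k}\ \varphi(\mathbf t,y)-\langle\mathbf s,\mathbf t\rangle,$$
where $\varphi$ is the original function and $\mathbf s$ is rational. We implement its weak oracle by this single convex minimization, so oracle calls are not nested. Strong convexity supplies a ball containing the minimizer.

The scale shrinks by a polynomial factor at each level, so all labels have polynomial length. The recursive output enters (8) linearly, so bit lengths grow additively over the levels. The total time is polynomial. ∎

## C Proof of Theorem 1

*Proof.* Let $\varphi_0=\varphi-\frac a2\mathsf q\in\mathcal C_{a/2}$. Take $\Gamma$ and $\Lambda$ from Proposition 2 for this class, with $\Lambda\ge\Gamma\ge d+1$.

Identify symmetric matrices with $\mathbb R^n$, $n=d(d+1)/2$, through their upper triangular entries. Let $\omega_G$, $G\in Z_n$, be the weights of Proposition 1. Then $\omega_G(S)\ne0$ implies $\|S-G\|\le d$. Write $S=S^+-S^-$ for the decomposition into positive and negative parts. The norm $\|S^-\|$ is the distance from $S$ to the positive semidefinite cone, and $S\mapsto S^-$ is nonexpansive.

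**The functions $u_{G,j}$.** For each $G$ compute a rational orthogonal matrix $O_G$ such that the off-diagonal part of $O_G^\top GO_G$ has norm at most one. Jacobi's method with rational plane rotations does this in polynomial time. Let $\Delta$ be the diagonal part, and order the columns of $O_G$ so that the entries of $\Delta^-$ are nonincreasing. Then $W_G=O_G\Delta^-O_G^\top$ satisfies $\|W_G-G^-\|\le1$.

Let $J=\lceil192\Gamma^2/a^2\rceil$ and $r_j=\eta\tau^{j-1}$, with $\tau\le\frac12$ fixed below. Define $u_{G,j}$ by applying Proposition 2 to $\varphi_0$ at scale $r_j$, in the coordinates given by $O_G$. Summation by parts in iii) gives
$$\langle W_G,D^2u_{G,j}(x)\rangle\ge0\qquad\text{for all }x.\tag{10}$$
Let $S_j$, $\psi_j$ and $\psi$ be the functions of $x$ defined by Algorithm 1. Write $\pi_{G,j}=\omega_G\circ S_{j-1}$ and $H_j=S_j-S_{j-1}$. Near any point, at most $n+1$ of the $\pi_{G,j}$ are nonzero for each $j$.

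**Approaching the cone.** Clearly $\|H_j\|\le\Gamma$. If $\pi_{G,j}(x)\ne0$, then $\|W_G-S_{j-1}^-(x)\|\le d+1$. So (10) gives $\langle S_{j-1}^-,H_j\rangle\ge-(d+1)\Gamma$, and
$$\|S_j^-\|^2\le\|S_j-S_{j-1}^+\|^2=\|H_j-S_{j-1}^-\|^2\le\|S_{j-1}^-\|^2+3\Gamma^2.$$
Therefore $\|S_J^-\|\le\Gamma\sqrt{3J}$. By the choice of $J$,
$$-\tfrac a8I\preceq S_J/J\preceq\Gamma I.\tag{11}$$

**The weights vary slowly.** Let $\nu=a/(24(n+1))$. We claim that, for a suitable $\tau$,
$$\|D^i\pi_{G,j}\|\le\nu r_j^{-i}\qquad(i=1,2,3).\tag{12}$$
For $j=1$ the weights are constant. Suppose (12) holds through round $j$. Leibniz's rule and Proposition 2 ii) give $\|D^iH_k\|\le8(n+1)\Lambda r_k^{-i}$ for $k\le j$. Summing the geometric series gives $\|D^iS_j\|\le16(n+1)\Lambda r_j^{-i}$. By the chain rule,
$$\|D^i\pi_{G,j+1}\|\le\Lambda'r_j^{-i},$$
where $\Lambda'=\mathrm{poly}(d)\Lambda^3$ is independent of $j$ and $\tau$. The choice $\tau=\nu/\Lambda'$ closes the induction.

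**Derivatives of $\psi$.** Since $\psi_j$ is a convex combination of the $u_{G,j}$, we have $|\psi-\varphi|\le\eta^2\le\eta$. The derivatives of the weights sum to zero. With $e_G=u_{G,j}-\varphi_0$, this gives
$$D^2\psi_j-H_j=\sum_G\Big(e_G\,D^2\pi_{G,j}+\nabla\pi_{G,j}\nabla e_G^\top+\nabla e_G\nabla\pi_{G,j}^\top\Big).$$
By (12) and Proposition 2 i), the norm of the right side is at most $3(n+1)\nu=a/8$. Combining this with (11) and adding $\frac a2I$,
$$\tfrac a4I\preceq D^2\psi\preceq(\Gamma+1)I.$$

In $D^3\psi_j$ we may likewise replace $u_{G,j}$ and $\nabla u_{G,j}$ by $e_G$ and $\nabla e_G$. This gives $\|D^3\psi_j\|\le8(n+1)\Lambda/r_j$, and $1/r_J=2^{\mathrm{poly}(d,1/a)}/\eta$.

**Cost.** Algorithm 1 evaluates at most $J(n+1)$ functions $u_{G,j}$, all at the same point $x$. We round $S_j$ after each round to keep the numbers short. For fixed $x$, the maps
$$S\mapsto S+\sum_G\omega_G(S)D^2u_{G,j}(x),\qquad S\mapsto\sum_G\omega_G(S)u_{G,j}(x)$$
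have Lipschitz constants $\mathrm{poly}(d)\Gamma$. For the second map, use $|e_G|\le1$. Rounding errors are therefore amplified by at most $(\mathrm{poly}(d)\Gamma)^J$, and $b+\mathrm{poly}(d,1/a)$ bits suffice for accuracy $2^{-b}$. ∎

## D Proof of Theorem 2

*Proof.* Replacing $f$ by $f(R\,\cdot)/(MR)$, we may assume $M=R=1$ and $\epsilon\le1$.

**Smoothing.** Let $\lambda=\epsilon/3$ and $\varphi=\mathsf M_f^\lambda+\lambda\mathsf q$. Convex minimization provides a weak oracle for $\varphi$. Since $f-\lambda/2\le\mathsf M_f^\lambda\le f$,
$$\varphi\ge f-\lambda/2\ \text{ on }\mathbb R^d,\qquad\varphi\le f+\lambda/2\ \text{ on the unit ball}.\tag{13}$$
Also $\frac\lambda2\varphi\in\mathcal C_{\lambda^2/2}$. Theorem 1 yields a function $\psi$ with a polynomial time weak oracle and
$$|\psi-\varphi|\le\lambda/2,\qquad\tfrac\lambda4I\preceq D^2\psi\preceq\mathrm{poly}(d,1/\epsilon)\,I,\qquad\|D^3\psi\|\le2^{\mathrm{poly}(d,1/\epsilon)}.$$

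**Local polyhedral models.** For $0<r\le1$ put
$$\delta=\frac\lambda{32},\qquad r_0=\frac r2-\frac r{2d+2},\qquad\gamma=\frac{\delta r^2}{(2d+2)^2}.$$
For $p\in rZ_d$ let $\square_p$ be the closed cube with center $p$ and side $r$, and let
$$\Pi_p(x)=\delta\sum_{i=1}^d\big(|x_i-p_i|-r_0\big)_+^2.$$
This penalty vanishes when $\|x-p\|_\infty\le r_0$ and is at least $\gamma$ on the boundary of $\square_p$.

On $\square_p$, the quadratic Taylor polynomial of $\psi$ at $p$ has error at most $(r\sqrt d)^3\sup\|D^3\psi\|$. Since $\gamma$ is quadratic in $r$, a choice $r=2^{-\mathrm{poly}(d,1/\epsilon)}$ makes this at most $\gamma/16$. Finite differences then give, in polynomial time, a rational quadratic $T_p$ with
$$|T_p-\psi|\le\gamma/8\ \text{ on }\square_p,\qquad D^2T_p\succeq\tfrac\lambda8I.$$
Decompose
$$T_p-\Pi_p=\Big(T_p-\delta\|x-p\|^2\Big)+\delta\sum_{i=1}^d\Big((x_i-p_i)^2-\big(|x_i-p_i|-r_0\big)_+^2\Big).$$
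The first bracket is a strictly convex quadratic. A rational $LDL^\top$ factorization writes it as an affine function plus $d$ positive multiples of squared linear forms. Each term of the second sum is a convex Huber function.

Thus $T_p-\Pi_p$ is an affine function plus $2d$ convex functions, each of one linear form. Replace each of these univariate functions by its linear interpolant on a uniform grid. A mesh $2^{-\mathrm{poly}(d,1/\epsilon)}$ keeps the total error below $\gamma/8$. We obtain an explicit convex piecewise affine function $h_p$ with
$$|h_p-(\psi-\Pi_p)|\le\gamma/4\quad\text{on }\square_p.\tag{14}$$

**Gluing.** Define
$$h_0(x)=\max\{h_p(x):p\in rZ_d,\ \|x-p\|_\infty<r/2\}.$$
By Proposition 1 i), the maximum has at most $d+1$ terms, and one of them, say $p_*$, has $\Pi_{p_*}(x)=0$. Hence (14) gives $|h_0-\psi|\le\gamma/4$.

If $x$ lies on the boundary of $\square_p$, then
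$$h_p(x)\le\psi(x)-3\gamma/4<h_{p_*}(x).$$
By continuity, this $p$ does not affect the maximum near $x$. The cubes form a locally finite family, so near every point $h_0$ is the maximum of a fixed finite set of convex piecewise affine functions. A locally convex function on $\mathbb R^d$ is convex.

Set $h=h_0-3\lambda/2$. Since $|h_0-\varphi|\le\lambda$, (13) proves i).

Each affine piece of $h$ is a piece of some $h_p$, shifted by a constant. The cubes meeting $\{\|x\|\le t\}$ are finite in number, and their centers have bit length $\mathrm{poly}(d,1/\epsilon,\log(2+t))$. Each $h_p$ is computed from its center in polynomial time. This proves ii).

**Exact evaluation.** To compute $h(x)$, construct the at most $d+1$ relevant models and take the maximum. A subgradient of a maximizing model is a local, hence global, subgradient $g$ of $h$ at $x$.

Let $y=\mathsf P_h^\mu(x)$. Since $\mathsf P_h^\mu(x+\mu g)=x$ and proximal maps are nonexpansive, $\|y-x\|\le\mu\|g\|$. By ii), the pieces active at $y$ have polynomial bit length. They agree on an affine subspace defined by at most $d$ of their differences. On that subspace, $y$ uniquely minimizes any one of these pieces plus $\frac1{2\mu}\|\cdot-x\|^2$.

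By Cramer's rule, the coordinates of $y$ are therefore rational, with denominators at most $2^m$ for a known polynomial bound $m$. Convex minimization, together with strong convexity of the proximal objective, locates $y$ within $2^{-2m-2}$ in polynomial time. Continued fractions then recover each coordinate exactly. This proves iii). ∎

## E Proof of Proposition 3

*Proof.* Let $v$ be uniform on $\{\pm d^{-1/2}\}^d$, and put
$$\varphi_v(y)=\tfrac38\|y\|^2-\langle v,y\rangle^2.$$
Its second derivative in the direction $v$ is $-5/4$. Every quadratic form is a linear combination of members of $\mathcal C_{1/2}$, so $\mathcal L\varphi_v-\varphi_v$ is bounded.

Integrate $\mathbb E\,\partial_v^2\mathcal L\varphi_v$ against wider and wider dilates of a smooth, compactly supported probability density. Two integrations by parts show that the result tends to $-5/4$. Hence there is a point $x$ at which
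$$Y(v)=\partial_v^2\mathcal L\varphi_v(x)$$
has negative mean.

The function $Y$ is a polynomial of degree at most four in independent signs. Bonami's inequality gives $\|Y\|_4\le9\|Y\|_2$ [21, Chapter 9], and Hölder's inequality then gives $\|Y\|_2\le81\|Y\|_1$. Since $\mathbb EY<0$,
$$\|Y\|_1\le2\,\mathbb E(-Y)_+\le2\|Y\|_2\sqrt{\Pr(Y<0)}.$$
Thus $\Pr(Y<0)\ge162^{-2}$.

Let $X$ be the set of at most $N$ sample points used near $x$. By Hoeffding's inequality, the condition
$$|\langle v,p-p'\rangle|\le\tfrac18\|p-p'\|\qquad\text{for all }p,p'\in X\tag{15}$$
fails with probability at most $N^2e^{-d/128}$. Suppose $N<e^{d/256}/162$. Then some $v$ satisfies both (15) and $Y(v)<0$.

Wells' extension theorem [22] states that values $g_p$ and gradients $\xi_p$ on a finite set extend to a function with $L$-Lipschitz gradient provided that, for all $p,p'$,
$$g_{p'}-g_p-\tfrac12\langle\xi_p+\xi_{p'},p'-p\rangle\le\tfrac L4\|p-p'\|^2-\tfrac1{4L}\|\xi_p-\xi_{p'}\|^2.$$
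Take the values and gradients of $\langle v,\cdot\rangle^2$ on $X$. The left side is zero, and (15) makes the right side nonnegative for $L=1/4$. Let $g$ be the extension.

Then $\varphi=\frac38\|\cdot\|^2-g$ belongs to $\mathcal C_{1/2}$ and agrees with $\varphi_v$ on $X$. Therefore $\partial_v^2\mathcal L\varphi(x)=Y(v)<0$, which contradicts the convexity of $\mathcal L\varphi$. ∎
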